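# Where the hard phase ends in the completion of relatively high rank tensors by sparse sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the completion of a symmetric tensor of order $p\ge3$, side $N$ and rank $M$, with i.i.d. zero-mean factors, from $cN/p$ uniformly sampled entries with Gaussian noise. We work in the dense limit: first $N\to\infty$, then $M\to\infty$. Cavaliere et al. found that message passing from an uninformative start learns nothing at any connectivity $c=O(M)$. We determine how far this hard phase extends for bounded priors.

There is an explicit constant $\kappa_p$ such that, for $c=\kappa M^2$ with $\kappa<\kappa_p$, estimators of degree up to $N^{1/20}$ have trivial error. If the prior is not symmetric, and either $p\ge4$ or the prior takes two values, a polynomial-time algorithm has vanishing error for every $\kappa>\kappa_p$. For the other non-symmetric priors at $p=3$, the two bounds differ by a constant factor. Thus $O(NM^2)$ noisy entries suffice for every bounded non-symmetric prior, whereas earlier guarantees require order $N^{p/2}$. For the same priors, random spreading factors with non-constant modulus and finite moments end the hard phase at a smaller power of $M$.

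## 1 Introduction

Let $x_1,\dots,x_N\in\mathbb R^M$ have independent components of mean zero and variance one. A $p$-plet $e=(i_1,\dots,i_p)$ is measured through

$$
y=\lambda T_e+z,\qquad T_e=\frac1{\sqrt M}\sum_{\mu=1}^M F_\mu\,x_{i_1\mu}\cdots x_{i_p\mu},\qquad z\sim\mathcal N(0,1). \tag{1}
$$

Each vector takes part in $c$ measurements on average, and the task is to predict the whole tensor. Except in sec. 5.3 we take $F_\mu=1$, which is the usual CP model.

Cavaliere, Nagasawa, Yokoi, Obuchi and Yoshino [1] analyzed this problem for $c=\alpha M$ in the dense limit $\lim_{M\to\infty}\lim_{N\to\infty}$. For $p\ge3$ they found the paramagnetic solution to be stable at every $\alpha$, and concluded that inference is hard throughout. As a remedy they added measurements with $p=2$. Their analysis does not say how large $c$ must be before the pure model becomes tractable. Known algorithms for tensor completion need $c$ of order $N^{p/2-1}$.

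We show that the answer is of order $M^2$, independently of $N$, for every bounded prior that is not symmetric under $x\to-x$. Put

$$
\rho=\frac{\lambda^2}{1+\lambda^2},\qquad \sigma^2=\operatorname{Var}(x^2),\qquad
\vartheta_p=\frac{\rho^2\sigma^4}{2}+\rho\,\mathbf 1_{\{p=3\}},\qquad
\kappa_p=\frac1{(p-1)\vartheta_p}. \tag{2}
$$

Below $c=\kappa_pM^2$, low-degree estimators have error tending to $1$, the error of guessing zero. For this class of estimators, that proves the hardness predicted in [1] and extends its range by a factor of order $M$.

The range cannot be extended further. For non-symmetric priors and $p\ge4$, an efficient algorithm has error tending to $0$ above the same value. The same holds at $p=3$ for non-symmetric two-valued priors.

The mechanism is invisible at $c=O(M)$. Averaging $y$ over all but two vectors gives zero, but averaging $y^2$ gives $1+(\lambda^2/M)\sum_\mu x_{i\mu}^2x_{j\mu}^2$. So the pure model contains a $p=2$ model for the squared components, with signal-to-noise ratio of order $1/M$. This hidden model has a Kesten–Stigum instability at $c\asymp M^2$. If the prior is not symmetric, weak knowledge of the squares gives weak knowledge of the components. Since $c/M$ is by then very large, one more step recovers them almost exactly.

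Sec. 2 fixes the setting and reviews earlier work. Sec. 3 proves the lower bound and sec. 4 gives the algorithm. Sec. 5 treats two-valued priors, symmetric priors and random $F$, and sec. 6 concludes. Two longer computations are in the appendices.

## 2 Formulation and Related Work

### 2.1 Notations and assumptions

We fix $p\ge3$, $\lambda>0$ and the prior, all known to the statistician. Except in sec. 5.2, the prior has bounded support. Write $X=(x_{i\mu})$ and $u=x^2-1$.

A measurement is a pair $\omega=(e,y)$ with $e$ uniform in $[N]^p$. Its $p$ positions are called *slots*. Given $X$ the measurements are independent, and their number is Poisson with mean $n=cN/p$. This is the uniform sampling of the tensor completion literature, whereas [1] uses random regular graphs.

The error of an estimator $\hat T$ is

$$
\mathcal E=N^{-p}\sum_e\mathbb E(\hat T_e-T_e)^2 .
$$

An estimator has *degree at most $D$* if each $\hat T_e$ has the form $\sum_S\psi(S)$. Here $S$ runs over sets of at most $D$ measurements, and $\psi$ is any square-integrable function. This includes all polynomials of degree $D$ in the sampling mask and the observed values, also after any bounded entrywise transformation.

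Constants $C$ depend on neither $M$ nor $N$, while $C_M$ may depend on $M$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $N\to\infty$ at fixed $M$, except in appendix B. A term $o_M(1)$ vanishes as $M\to\infty$.

### 2.2 Symmetries

Permuting the components of all vectors in the same way leaves $T$ unchanged. To use this, we write $x_i=g_i\xi_i$. The $\xi_i$ are independent vectors drawn from the prior, and the *labels* $g_i$ are independent uniform elements of the symmetric group $\mathfrak S_M$. In the lower bound we reveal all the $\xi_i$. Only the labels then remain unknown.

The formulation of [1] allows any zero-mean prior, but its explicit analysis uses reflection symmetry. Sec. 5.2 shows how much this symmetry matters.

### 2.3 Related work

**Tensor completion.** Under uniform sampling, sum-of-squares and spectral methods use about $N^{p/2}$ entries [2, 3, 4]. Barak and Moitra related this barrier to the refutation of random formulas [2]. Nearly linear sample sizes are known with side information such as non-zero means [6], with designed sampling [5], and for noiseless rank-one tensors [4, 7]. A recent account is given in [5]. None of these covers noisy, uniformly sampled tensors with zero-mean factors.

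**Signals in pair marginals.** Planted constraint satisfaction problems become easy at nearly linear density when a constraint correlates two of its variables [8, 9]. Transforming the labels plays a similar role in single-index models [10]. The form of (2) is that of the Kesten–Stigum condition for labelled block models [11]. What is new here is the dependence on the rank, the sharp constant, and the jump from trivial to vanishing error.

Our algorithm adapts the path sums of Hopkins and Steurer [12], evaluated by color coding [13]. It separates components by whitening, as in [14].

**Low-degree estimation.** Schramm and Wein [15] introduced these bounds. Sohn and Wein [16] reached the Kesten–Stigum threshold of block models by a duality argument, and Fu and Sohn [17] treated planted hypergraphs and tensor PCA. Lemma 1 below is a bound of the same dual type, built from finite differences of the posterior mean. Such bounds are evidence of hardness and do not cover all efficient algorithms; see [18].

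## 3 Cluster Expansion

**Theorem 1.** *Let the prior be bounded and let $\kappa<\kappa_p$. For all large $M$ and all $c\le\kappa M^2$, estimators of degree at most $N^{1/20}$ satisfy*

$$
\liminf_{N\to\infty}\mathcal E\ \ge\ 1-M^{1-p}.
$$

Almost all $p$-plets have distinct indices. By symmetry it therefore suffices to treat the target $T=T_{(1,\dots,p)}$, for which $\mathbb ET^2=1$.

### 3.1 Basic formalism

Let $\omega_1,\omega_2,\dots$ be measurements that are independent given $X$. Let $\tau$ be side information that is independent of them given $X$. For a finite set $S$ of integers define

$$
m_S=\mathbb E[T\mid\tau,(\omega_a)_{a\in S}],\qquad
\Delta_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}m_{S'} .
$$

**Lemma 1.** *Every $f$ of degree at most $D$ satisfies*

$$
\mathbb E(f-T)^2\ge \mathbb ET^2-R,\qquad R=\sum_{k=0}^D\frac{n^k}{k!}\,\mathbb E\Delta_{[k]}^2 .
$$

*Proof.* Write $f=\sum_S\psi(S)$ and set

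$$
f_k=\sum_{j=0}^{D-k}\frac{n^j}{j!}\,\mathbb E[\psi(\omega_1,\dots,\omega_{k+j})\mid X,\omega_1,\dots,\omega_k].
$$

In $f^2$, split each pair of sets into its intersection and its two differences. The Mecke formula (A1) gives $\mathbb Ef^2=\sum_k(n^k/k!)\,\mathbb Ef_k^2$.

Since $m_{[l]}=\sum_{S\subseteq[l]}\Delta_S$, the same formula gives

$$
\mathbb E[fT]=\sum_{l\le D}\frac{n^l}{l!}\sum_{k\le l}\binom lk\mathbb E[\psi(\omega_1,\dots,\omega_l)\Delta_{[k]}]
=\sum_{k\le D}\frac{n^k}{k!}\,\mathbb E[f_k\Delta_{[k]}].
$$

By Cauchy–Schwarz, $\mathbb E[fT]\le\sqrt{R\,\mathbb Ef^2}$, and the claim follows. ∎

We take $\tau=(\xi_i)_{i\le N}$. Let a bar denote the average over components. Then $\Delta_\emptyset=\sqrt M\,\bar\xi_1\cdots\bar\xi_p$, so the term $k=0$ of $R$ equals $M^{1-p}$. We must show that the other terms sum to $o(1)$.

### 3.2 One measurement as a channel

Consider one measurement whose slots carry vectors $\xi_1,\dots,\xi_p$ and independent labels. Let $q(y\mid g_1,g_2)$ be the density of $y$ with $g_3,\dots,g_p$ averaged out. Let $\bar q(y)$ be the density with all labels averaged out.

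By the permutation symmetry, the kernel $L(g_1,g_2)=q(y\mid g_1,g_2)/\bar q(y)$ averages to $1$ in each argument. It thus defines a doubly stochastic operator on $L^2(\mathfrak S_M)$. Let $\beta\le1$ be the norm of this operator on mean-zero functions.

**Lemma 2.** *Let the $\xi_j$ be independent and $y\sim\bar q$. Then*

$$
\big\|\,\mathbb E[\beta^2\mid\xi_1,\xi_2]\,\big\|_{L^2}\le\frac{\vartheta_p+o_M(1)}{M^2}.
$$

The proof is in appendix B. For large $M$ we can therefore fix an upper bound $\theta\in(0,1)$ on this norm such that $(p-1)c\,\theta<1$.

### 3.3 Summing the diagrams

Fix $k\ge1$ and condition on the indices of $\omega_1,\dots,\omega_k$. Call a slot *tied* if its index is a target index or occurs in another slot, and *free* otherwise. The *diagram* is the bipartite multigraph on measurements and indices whose edges are the tied slots.

**Vanishing diagrams.** Suppose a measurement has at most one tied slot. Averaged over its free labels, its likelihood is the constant $\bar q(y)$. So it affects no $m_S$, and $\Delta_{[k]}=0$. Likewise $\Delta_{[k]}=0$ if some connected component contains no target index, by independence. We discard both kinds of diagram.

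**Blocks.** A *chain* is a maximal sequence of measurements with exactly two tied slots each, consecutive ones being joined by a non-target index of degree two. A *block* is a chain, or a single measurement with at least three tied slots. Let $m$ be the number of blocks.

If one measurement of a chain is missing from $S$, the others can be removed one at a time by the argument above. So $m_S$ depends only on which blocks lie entirely in $S$. Hence $\Delta_{[k]}$ is the alternating sum, over sets $\mathcal A$ of blocks, of

$$
m_{\mathcal A}=\frac{\mathbb E_g\big[T\prod_{B\in\mathcal A}L_B\big]}{\mathbb E_g\big[\prod_{B\in\mathcal A}L_B\big]} .
$$

Here $L_B$ is the likelihood of block $B$, averaged over its free and interior labels and divided by $\prod_{a\in B}\bar q(y_a)$. We always have $L_B\le M!^p$. For a chain, $L_B$ is a composition of the kernels of sec. 3.2, so

$$
|L_B-1|\le\delta_B:=M!\prod_{a\in B}\beta_a .
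$$

**Size of a diagram.** Call a chain *weak* if $\delta_B\le1/(8m)$. Fix which of the other blocks are present, and give each weak chain the factor $1+z_B(L_B-1)$ with $z_B\in\mathbb C$.

On the polydisc $|z_B|\le1/(4m\delta_B)$, the product of these factors is within $e^{1/4}-1<0.3$ of $1$. The ratio defining $m_{\mathcal A}$ is therefore analytic there and bounded by $2\|T\|_\infty$. All radii are at least $2$. By Cauchy's estimate, the mixed difference over $z_B\in\{0,1\}$ is at most $2\|T\|_\infty\prod_{\rm weak}8m\delta_B$.

The remaining chains have $8m\delta_B>1$, and there are at most $2^m$ choices for the other blocks. Hence

$$
|\Delta_{[k]}|\le(C_Mm)^m\prod_{a\text{ in a chain}}\beta_a .
$$

Given $\tau$, the density of $(y_a)_{a\le k}$ is at most $M!^{pm}\prod_a\bar q(y_a)$. Bound $\beta_a$ by $1$ for the first and last measurement of each chain. At least $k-2m$ measurements remain, and along a chain they involve distinct independent vectors $\xi_i$.

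The integral operator with kernel $\mathbb E[\beta^2\mid\xi_1,\xi_2]$ has norm at most $\theta$. So each remaining measurement contributes a factor at most $\theta$. Absorbing $\theta^{-2m}$ into the constant,

$$
\mathbb E[\Delta_{[k]}^2\mid\text{indices}]\le(C_Mm)^{2m}\theta^k. \tag{3}
$$

**Number of diagrams.** Let $t$ be the number of tied slots and $v$ the number of non-target indices in the diagram. Put $\chi=t-v-k$. A given pattern of coincidences has probability at most $N^{v-t}=N^{-k-\chi}$. Writing $d$ for degrees in the diagram,

$$
2\chi=\sum_{\rm measurements}(d-2)+\sum_{\text{non-target indices}}(d-2)+\sum_{\text{target indices}}d .
$$

All terms are non-negative and the last sum is positive, so $\chi\ge1$.

Call the target indices and the nodes of degree at least three *junctions*. Their degrees sum to at most $6\chi$. The diagram thus consists of at most $3\chi$ paths between junctions, and $m\le5\chi$.

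A pattern is specified by the following choices.

- The endpoints of the paths, with their slots: at most $(C\chi)^{6\chi}$ choices.
- The number of measurements on each path: at most $(k+1)^{3\chi}$ choices.
- An entry and an exit slot for each measurement in a chain: at most $(p(p-1))^k$ choices.
- The numbering of the measurements: $k!$ choices.

Combining this with (3), and using $\chi\le pk$ and $m\le k$,

$$
\frac{n^k}{k!}\,\mathbb E\Delta_{[k]}^2\le\big((p-1)c\,\theta\big)^k\sum_{\chi\ge1}\Big(\frac{C_Mk^{19}}N\Big)^{\chi}.
$$

The sum over $1\le k\le N^{1/20}$ is $o(1)$. This proves Theorem 1. ∎

## 4 Path Summation Algorithm

**Theorem 2.** *Let the prior be bounded and not symmetric. Let $c=\kappa M^2$ with*

$$
\kappa>\frac{2}{(p-1)\rho^2\sigma^4}. \tag{4}
$$

*A randomized algorithm with expected running time at most $C_MN^C$ achieves $\lim_{M\to\infty}\limsup_{N\to\infty}\mathcal E=0$.*

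For $p\ge4$, condition (4) is $\kappa>\kappa_p$. Note that $\sigma>0$, because the only zero-mean prior with $x^2\equiv1$ is symmetric.

A bounded law whose odd moments all vanish is symmetric. So there is a least $k_0\ge1$ with $\mathbb Ex^{2k_0+1}\neq0$, and $\gamma:=\mathbb E[xu^{k_0}]=\mathbb Ex^{2k_0+1}\ne0$.

### 4.1 Batches and weights

Split the measurements at random into independent Poisson batches. The *main batch* has connectivity $c_1=\kappa_1M^2$, where $\kappa_1<\kappa$ still satisfies (4). The rest forms a fixed number of *small batches*, each of mean size $n'=\varepsilon M^2N$ for a constant $\varepsilon>0$. For a small batch write

$$
\langle G\rangle_i=\frac N{n'}\sum_{\omega:\,i_1=i}G(\omega). \tag{5}
$$

These variables are independent over $i$, with mean $\mathbb E[G\mid i_1=i]$ and variance $(N/n')\,\mathbb E[G^2\mid i_1=i]$.

We condition on $X$ throughout. With probability $1-o(1)$, all empirical moments of the vectors $x_i$ up to a fixed order are within $N^{-1/3}$ of their expectations, and we assume this. In particular $\Gamma=X^\top X/N=I+O(N^{-1/3})$.

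Let $\delta_i$ be the coordinate vectors of $\mathbb R^N$, let $u_\mu=(u_{i\mu})_{i\le N}$, and put

$$
P=I-\frac{\mathbf 1\mathbf 1^\top}N,\qquad v_\mu=\frac{Pu_\mu}{|Pu_\mu|},\qquad \Pi=\sum_\mu v_\mu v_\mu^\top .
$$

A *weight* is a function $h(\omega)$ that is symmetric in the first two indices and also in the remaining ones. Write $h_{ab}$ for its value when slots $a,b$ are moved to the front. Define

$$
A(\omega)=\frac N{p(p-1)}\sum_{a\ne b}h_{ab}(\omega)\,P\delta_{i_a}\delta_{i_b}^\top P,\qquad
\bar A=\mathbb EA,\qquad K_{ij}=\mathbb E[h^2\mid i_1=i,i_2=j].
$$

The projection $P$ removes the effect of the norms $|x_i|$, which would otherwise dominate. We require three properties.

- **(W1)** The entries of $\bar A-\Pi$ are $O(N^{-4/3})$.
- **(W2)** $\|K\|_{\rm op}/N\le r(p-1)c_1$, where $r<1$ does not depend on $M$.
- **(W3)** $\mathbb E[h^2\mid e]\le C_M\log^CN$ for all $e$.

Our weight is

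$$
h=\frac{M}{\lambda^2\sigma^2}\,(y^2-1-\lambda^2). \tag{6}
$$

Property (W3) is clear. Property (W1) follows from

$$
\mathbb E[h\mid i_1=i,i_2=j]=\sigma^{-2}\Big(\sum_{\mu,\nu}\Gamma_{\mu\nu}^{p-2}\,x_{i\mu}x_{i\nu}x_{j\mu}x_{j\nu}-M\Big).
$$

For (W2), we may draw the other $p-2$ vectors from the prior, at a uniform cost $o(1)$. Then $T_e$ is a sum of independent centered terms of size at most $C/\sqrt M$. Its variance is $w_{ij}=M^{-1}\sum_\mu x_{i\mu}^2x_{j\mu}^2\le C$, and its fourth moment is within $C/M$ of $3w_{ij}^2$. As $M$ grows, $w_{ij}$ concentrates at $1$. Hence, for large $N$,

$$
\max_{i,j}K_{ij}\le CM^2,\qquad \frac{\|K\|_F}N\le(1+o_M(1))\frac{2M^2}{\rho^2\sigma^4}.
$$

By (4), this gives (W2) for large $M$.

For a small batch put $\hat A=n'^{-1}\sum_\omega A(\omega)$, always with the weight (6). The bound on $\max K_{ij}$ gives, for all fixed $f,f'\in\mathbb R^N$,

$$
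\mathbb E\hat A=\bar A,\qquad \operatorname{Var}(f^\top\hat Af')\le C|f|^2|f'|^2/N. \tag{7}
$$

### 4.2 The sum over paths

Let $\ell=\lceil2\log N/\log(1/r)\rceil$ and $n_1=c_1N/p$. Summing over sequences of distinct measurements of the main batch, define the symmetric matrix

$$
W=n_1^{-\ell}\sum_{\omega_1,\dots,\omega_\ell}A(\omega_1)\cdots A(\omega_\ell).
$$

**Lemma 3.** *Under (W1)–(W3),*

$$
\mathbb E(v_\mu^\top Wv_\nu-\delta_{\mu\nu})^2=o(1),\qquad
\mathbb E|Wv_\mu|^2\le C+o(1),\qquad
\mathbb E\|W\|_F^2\le C_M\log^CN.
$$

*A symmetric matrix that annihilates $\mathbf 1$ and has these three properties can be computed in expected time $C_MN^C$.*

The proof is in appendix C. We write $W$ also for the computed matrix.

### 4.3 Separating the components

Let $Q$ project onto the eigenvectors of $W$ whose eigenvalues exceed $1/2$ in modulus. With probability $1-o(1)$ its rank is at most $4\|W\|_F^2\le N^{1/10}$.

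Put $V=(v_1,\dots,v_M)$ and $U=QV$. Since $\|W-QW\|_{\rm op}\le1/2$, the matrix $G=V^\top QWV$ satisfies $\|G-I\|_{\rm op}\le2/3$ with probability $1-o(1)$.

The matrix $WVG^{-1}$ is a right inverse of $U^\top$, and the pseudo-inverse is the right inverse of least Frobenius norm. So $\operatorname{Tr}(U^\top U)^{-1}\le9\sum_\mu|Wv_\mu|^2$. By Markov's inequality, with probability at least $1-C/\log M-o(1)$,

$$
\operatorname{Tr}(U^\top U)^{-1}\le M\log M. \tag{8}
$$

We work on this event.

We next estimate $S_j=\sum_\mu(Qv_\mu)^{\otimes j}$ for $j=2,3$. Let $f,f',f''$ run over an orthonormal basis of the range of $Q$. Take $\hat A$ from one small batch, and sum over a second:

$$
\hat S_2(f,f')=f^\top\hat Af',\qquad
\hat S_3(f,f',f'')=\frac{N^{3/2}}{\sigma n'}\sum_\omega h(\omega)\,(\hat Af)_{i_1}f'_{i_2}f''_{i_3},
$$

with $h$ as in (6). Put $z_{\mu\nu}=P(x_{i\mu}x_{i\nu})_{i\le N}/\sqrt N$. Given $\hat A$, the last expression has variance $O(|\hat Af|^2/N)$ and mean

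$$
\sigma^{-3}\sum_{\mu,\nu}\Gamma_{\mu\nu}^{p-3}\,(z_{\mu\nu}^\top\hat Af)(z_{\mu\nu}^\top f')(z_{\mu\nu}^\top f'').
$$

We have $z_{\mu\mu}=(\sigma+O(N^{-1/3}))v_\mu$, and $|\bar Az_{\mu\nu}|=O(N^{-1/3})$ for $\mu\ne\nu$. By (7), every entry of $\hat S_j-S_j$ is $O(N^{-1/3})$ in $L^2$. There are at most $N^{3/10}$ entries, so $\|\hat S_j-S_j\|_F\to0$ in probability.

Let $H$ be the $M\times N$ matrix whose rows are the top $M$ eigenvectors of $\hat S_2$, each divided by the square root of its eigenvalue. By (8), $H$ is bounded and the vectors $Hv_\mu$ are orthonormal up to $o(1)$. Moreover $H^{\otimes3}\hat S_3=\sum_\mu(Hv_\mu)^{\otimes3}+o(1)$.

Contract this tensor with an independent standard Gaussian vector. The limiting eigenvalues of the resulting matrix are almost surely distinct. Its unit eigenvectors $o_\mu$ are therefore $\pm Hv_\mu+o(1)$, up to a renumbering that does not affect $T$. Choose each sign so that the tensor is positive at $o_\mu^{\otimes3}$.

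The vectors $d_\mu=H^\top o_\mu$ then satisfy, in probability,

$$
d_\mu^\top v_\nu\to\delta_{\mu\nu},\qquad \sum_\mu|d_\mu|^2\le M\log M+o(1).
$$

Discard every $\mu$ with $|d_\mu|>\log M$. This removes a fraction at most $2/\log M$ of the components. From now on we condition on the $d_\mu$.

### 4.4 From the squares to the factors

For a retained $\mu$ and a fresh batch, consider $\sigma\sqrt N(\hat Ad_\mu)_i$. By (W1) and (7), it has mean $u_{i\mu}+o(1)$ and variance at most $C\log^2M$, uniformly in $i$.

Let $\zeta_{i\mu}$ be $\gamma^{-1}$ times the product of $k_0$ such estimates from different batches. Then

$$
\mathbb E\zeta_{i\mu}^2\le C\log^{2k_0}M,\qquad \frac1N\sum_i\zeta_{i\mu}x_{i\nu}\to\delta_{\mu\nu}\quad\text{in }L^2. \tag{9}
$$

For the limit, replace the factors by their means one at a time. By (7) each replacement costs $O(N^{-1/2})$ in $L^2$. What remains converges to $\gamma^{-1}\mathbb E[u_{1\mu}^{k_0}x_{1\nu}]=\delta_{\mu\nu}$.

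Build independent copies $\zeta^{(2)},\dots,\zeta^{(p)}$. From a last batch compute

$$
\frac{\sqrt M}\lambda\Big\langle y\prod_{j=2}^p\zeta^{(j)}_{i_j\mu}\Big\rangle_i .
$$

Given the copies, its mean is $\sum_\nu x_{i\nu}\prod_{j}\big(N^{-1}\sum_{i'}\zeta^{(j)}_{i'\mu}x_{i'\nu}\big)$, which tends to $x_{i\mu}$ in $L^2$. By (5) and (9), its conditional variance has expectation at most $C(\log M)^C/M$.

Clip this estimate to the smallest interval containing the support of the prior, and call the result $\hat x_{i\mu}$. Put $\epsilon_\mu^2=N^{-1}\sum_i(\hat x_{i\mu}-x_{i\mu})^2$. Summing over the retained components,

$$
\mathbb E\sum_\mu\epsilon_\mu^2\le C\log^CM+o(1).
$$

Let $\hat T$ be the tensor (1) built from the retained $\hat x_{i\mu}$. We measure tensors in root mean square, and expand $\hat T-T$ in $\hat x-x$. There are three kinds of term.

- The discarded components have squared norm at most $2/\log M+o(1)$, because $\Gamma\to I$.
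- A term with one error factor has squared norm $M^{-1}\sum_\mu\epsilon_\mu^2+o(1)$, for the same reason.
- A term with two or more error factors has norm at most $CM^{-1/2}\sum_\mu\epsilon_\mu^2$, by the triangle inequality.

All three vanish in probability in the dense limit. Finally, output zero if any step was undefined, and otherwise project $\hat T$ onto the ball of radius $2$. The error is then bounded, so its expectation vanishes too. This proves Theorem 2. ∎

## 5 Analysis of specific models

### 5.1 Two-valued priors at $p=3$

The extra term $\rho$ in $\vartheta_3$ comes from the component sum of the third vector. For a two-valued prior this sum is determined by the norm, and the algorithm can use it.

**Theorem 3.** *For $p=3$ and a non-symmetric two-valued prior, the conclusion of Theorem 2 holds for every $\kappa>\kappa_3=1/(\rho^2\sigma^4+2\rho)$.*

*Proof.* Condition (4) was used only for (W2), so it suffices to find a better weight for the main batch. Here $u=\gamma x$ and $\sigma^2=\gamma^2$.

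Let $s_i=M^{-1/2}\sum_\mu x_{i\mu}$. From an extra small batch compute

$$
\hat s_i=\frac{\sqrt M}{\gamma\lambda^2}\,\langle y^2-1-\lambda^2\rangle_i .
$$

These variables are independent, with mean $s_i+O(N^{-1/3})$, variance at most $C/M$, and moments bounded in $N$. With probability $1-o(1)$ we therefore have:

- $\max_i|\hat s_i|\le\log^3N$, since each sum has $O(\log N)$ terms of size $O(\log N)$;
- $N^{-1}\sum_i\hat s_ix_{i\mu}=M^{-1/2}+O(N^{-1/3})$ for all $\mu$;
- $N^{-1}\sum_l(1+\lambda^2T_{ijl}^2)(\hat s_l-s_l)^2\le C/M$ for all $i,j$.

For the last bound, expand $T_{ijl}^2$ in the $M^2$ products $x_{l\mu}x_{l\nu}$ and apply the law of large numbers to each.

Condition on $\hat s$ and take

$$
h=\frac M{\vartheta_3}\Big[\frac{\rho^2\sigma^2}{2\lambda^2}(y^2-1-\lambda^2)+\frac\rho\lambda\,y\,\hat s_{i_3}\Big].
$$

The first bound gives (W3). By the second, the two terms of $h$ contribute $\rho^2\sigma^4\Pi/(2\vartheta_3)$ and $\rho\Pi/\vartheta_3$ to $\bar A$. This gives (W1).

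By the third bound, replacing $\hat s$ by $s$ changes $\sqrt{K_{ij}}$ by at most $C\sqrt M$. Given typical $x_i,x_j$, the joint moments of $(y,s_{i_3})$ converge as $M\to\infty$ to those of independent Gaussians with variances $1+\lambda^2$ and $1$. These moments are bounded for all $x_i,x_j$. Hence $\|K\|_F/N\le(1+o_M(1))M^2/\vartheta_3$, and (W2) holds when $2\kappa_1\vartheta_3>1$. ∎

### 5.2 Symmetric priors

For symmetric priors, including the Ising and Gaussian priors of [1], Lemma 1 reproduces the familiar $N^{p/2}$ barrier [2]. We include this to show the role of the asymmetry.

**Proposition 4.** *Let the prior be symmetric, not necessarily bounded. If $1\le n=o((N/D)^{p/2})$, estimators of degree at most $D$ have $\mathcal E\ge1-o(1)$.*

*Proof.* Reveal $\tau=(|x_{i\mu}|)$, so that $\Delta_\emptyset=0$. Given $\tau$, a measurement with a free slot is independent of the signs of all other vectors. So $\Delta_{[k]}=0$ unless all $pk$ slots are tied.

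In that case at least half the slots repeat an earlier index or a target index. This has probability at most $2^{pk}(p(k+1)/N)^{pk/2}$. Also $\mathbb E[\Delta_{[k]}^2\mid\text{indices}]\le4^k$. Therefore $R\le\sum_{k\ge1}\big(Cn(D/N)^{p/2}\big)^k=o(1)$. ∎

The Ising prior is thus a singular point. At $p=3$, low-degree estimators need $c$ of order nearly $\sqrt N$ for it. After an arbitrarily small fixed skew that preserves the mean and variance, the threshold is close to $M^2/(2\rho)$.

### 5.3 Dependence on the choice of $F$

At $c=O(M)$, [1] finds the same macroscopic behavior for deterministic and random $F$. The two models differ in where the hard phase ends.

Let each measurement, and the entry to be predicted, carry its own known coefficients $F_\mu$. Assume they are i.i.d. with mean zero, variance one, all moments finite, and $\operatorname{Var}(F^2)>0$.

**Theorem 5.** *Let the prior be bounded and not symmetric, and suppose that*

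$$
c\big/M^{\,2-1/(1+k_0(p-2))}\to\infty\qquad(M\to\infty).
$$

*In the random model, a polynomial-time estimator of degree independent of $N$ achieves $\lim_{M\to\infty}\limsup_{N\to\infty}\mathcal E=0$.*

For $p=3$ and $\mathbb Ex^3\ne0$, the condition is $c\gg M^{3/2}$. By Theorem 1, such estimators need $c$ of order $M^2$ when $F=1$.

*Proof.* We may assume $c\le M^2$. We use the notation (5), with $n'$ the mean size of the batch at hand. From each of $k_0$ batches of connectivity $c/(2k_0)$, compute

$$
\frac{M}{\lambda^2\operatorname{Var}(F^2)}\big\langle(y^2-1-\lambda^2)(F_\mu^2-1)\big\rangle_i-1 .
$$

This has mean $u_{i\mu}+o(1)$ and second moment at most $CM^2/c$. Let $\zeta^0_{i\mu}$ be $\gamma^{-1}$ times the product of these estimates. Its second moment is at most $V_0=C(M^2/c)^{k_0}$.

For $t\ge0$, use a fresh batch of connectivity $2^{-t-2}c$ to set

$$
\zeta^{t+1}_{i\mu}=\frac{\sqrt M}\lambda\Big\langle yF_\mu\prod_{j=2}^p\zeta^t_{i_j\mu}\Big\rangle_i .
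$$

By induction all moments are bounded in $N$. Each iterate is conditionally independent over $i$, so the law of large numbers applies. It gives $N^{-1}\sum_i\zeta^t_{i\mu}x_{i\mu}\to1$ at every step, and $\zeta^{t+1}_{i\mu}$ has conditional mean $x_{i\mu}+o(1)$.

Put $V_t=2^{-t}V_0$, and suppose the mean square of $\zeta^t_{\cdot\mu}$ is asymptotically at most $V_t$. Since $\mathbb E[y^2F_\mu^2\mid e,X]\le C$, the conditional variance of $\zeta^{t+1}_{i\mu}$ is asymptotically at most

$$
C2^t\frac Mc\,V_t^{p-1}\le\eta V_t,\qquad \eta=C\frac Mc\,V_0^{p-2}.
$$

The hypothesis says that $\eta\to0$ as $M\to\infty$. While $V_t\ge4$, the next mean square is at most $1+\eta V_t\le V_{t+1}$. At the first $t$ with $V_t<4$, the next iterate has mean square error at most $4\eta$.

Substitute this iterate in (1) and average over the fresh coefficients. The cross terms between components vanish, and the moment bounds give $\limsup_N\mathcal E\le C\eta$. The number of steps does not depend on $N$, so neither does the degree. ∎

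## 6 Conclusions

For bounded non-symmetric priors and $F=1$, the hard phase of [1] ends at connectivity of order $M^2$. When $p\ge4$, or when the prior takes two values, it ends exactly at $\kappa_pM^2$. Low-degree estimators have trivial error below this value, and an efficient algorithm has vanishing error above it. No measurements with $p=2$ have to be added.

Several limits should be kept in mind. The lower bound concerns low-degree estimators, and we have not shown that the full algorithm of sec. 4 belongs to that class. The theorems take $N\to\infty$ before $M\to\infty$ and use uniform sampling, so they do not cover regular graphs or ranks polynomial in $N$. The sharp constant for general priors at $p=3$ remains open, as does the optimality of the exponent in Theorem 5.

## A Standard facts used in the proofs

**(A1) Mecke formula [19].** Take a Poisson number, with mean $n$, of i.i.d. points. The expected sum of an integrable function $\psi$ over ordered $k$-tuples of distinct points is $n^k\,\mathbb E\psi(\omega_1,\dots,\omega_k)$.

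**(A2)** For $M\ge5$, every irreducible representation of $\mathfrak S_M$ other than the trivial and sign representations has dimension at least $M-1$.

**(A3) Spectral gap [20].** Let $g$ be uniform in $\mathfrak S_M$, and let $g'$ be $g$ composed with a uniform transposition. Then $\operatorname{Var}f(g)\le\frac{M-1}4\,\mathbb E(f(g')-f(g))^2$.

**(A4) Concentration [21].** If a transposition changes $f$ by at most $d$, then $\Pr(|f-\mathbb Ef|>t)\le2\exp(-t^2/(CMd^2))$.

**(A5) Combinatorial central limit theorem [22].** Let $a,b\in\mathbb R^M$ have uniformly bounded entries and empirical variances tending to $1$. Then $M^{-1/2}\sum_\mu a_\mu b_{g(\mu)}-\sqrt M\,\bar a\bar b$ converges in law to $\mathcal N(0,1)$.

## B Analysis of a single measurement

We prove Lemma 2. In this appendix all asymptotics refer to $M\to\infty$, and $\tilde O$ hides powers of $\log M$. By the permutation symmetry we may fix $g_1$ to be the identity. Write $q_g(y)=q(y\mid\mathrm{id},g)$.

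### B.1 Reduction to a variance

The operator $L$ commutes with translations of $\mathfrak S_M$. By (A2), each singular value on the complement of $\{1,\operatorname{sgn}\}$ has multiplicity at least $M-1$. The squared singular values on mean-zero functions sum to $\operatorname{Var}_g(q_g)/\bar q^2$. Hence

$$
\beta^2\le\frac{\operatorname{Var}_g(q_g)}{(M-1)\,\bar q^2}+\frac{|\mathbb E_g[\operatorname{sgn}(g)\,q_g]|}{\bar q}, \tag{10}
$$

where we used that the last ratio is at most $1$.

By the pigeonhole principle, $\xi_2$ has two disjoint pairs of components that differ by $O(1/M)$. Exchanging either pair flips the sign and changes $T$ by $O(M^{-3/2})$. The two changes add. So $\mathbb E_g[\operatorname{sgn}(g)q_g]$ is an average of second differences of the standard Gaussian density $\phi$, and its $L^1$ norm is $O(M^{-3})$. The last term of (10) is thus negligible.

Since $\beta\le1$, we can also remove rare events.

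- Call a vector *good* if its empirical moments of orders $1,2,4$ are within $M^{-1/2}\log M$ of their expectations. The failure probability is smaller than any power of $1/M$, so we may assume all $\xi_j$ are good.
- Let $\mathcal Y=\{y:|y|\le\log M,\ \bar q(y)\ge M^{-3}\}$. Given $\xi_1,\xi_2$, the variable $y$ is sub-Gaussian. So $y\notin\mathcal Y$ has probability $o(M^{-2})$.

Put $s=\sqrt M\,\bar\xi_3\cdots\bar\xi_p$, so that $\mathbb Es^2=M^{3-p}$. It suffices to prove, uniformly over good vectors,

$$
\int_{\mathcal Y}\frac{\operatorname{Var}_g(q_g)}{\bar q}\,dy\le\frac1M\Big[\rho s^2+\frac{\rho^2\sigma^4}2+o(1)(1+s^2)\Big]. \tag{11}
$$

### B.2 Effect of one transposition

Put $a_\mu=x_{1\mu}x_{2\mu}$, $b_\mu=\prod_{j\ge3}x_{j\mu}$ and $q_g^+=q_g+M^{-10}$. Expectations in this subsection are over $g_3,\dots,g_p$.

Call $g$ *good* if $\bar a$ and $\overline{a^2}-1$ are at most $M^{-1/2}\log^2M$ in modulus. By (A4), all but a fraction $M^{-20}$ of the labels are good.

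Distinguishing $|z|\le\log M$ from $|z|>\log M$ gives, for $m\le4$,

$$
|\phi^{(m)}(z+O(M^{-1/2}))|\le\tilde O(1)\,\big(\phi(z)+M^{-10}\big).
$$

This bounds each Taylor remainder below by a multiple of $q_g^+$.

Let $g'$ exchange components $\mu$ and $\nu$ of $x_2$, turning $a$ into $a'$. Let $T_0$ be $T$ without the terms $\mu,\nu$. Put $w=a_\mu b_\mu+a_\nu b_\nu$ and $w'=a'_\mu b_\mu+a'_\nu b_\nu$. With all derivatives evaluated at $y-\lambda T_0$,

$$
q_{g'}-q_g=-\frac\lambda{\sqrt M}\mathbb E[\phi'\,(w'-w)]+\frac{\lambda^2}{2M}\mathbb E[\phi''\,(w'^2-w^2)]+\tilde O(M^{-3/2})\,q_g^+. \tag{12}
$$

Fix $j\ge3$, and let $R$ be a bounded function of the other vectors and of $x_{j\nu}$. The law of $x_j$ is invariant under exchanging $\mu$ with a uniform $\mu'\notin\{\mu,\nu\}$. This exchange adds $Y_{\mu'}(x_{j\mu}-x_{j\mu'})/\sqrt M$ to $T_0$, where $Y_{\mu'}=\prod_{i\ne j}x_{i\mu'}$. Thus, for $l,m\in\{1,2\}$,

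$$
\mathbb E[\phi^{(m)}R\,x_{j\mu}^l]=\overline{\xi_j^l}\;\mathbb E[\phi^{(m)}R]
-\frac\lambda{\sqrt M}\mathbb E\Big[\phi^{(m+1)}R\,\Big(x_{j\mu}\overline{Yx_j^l}-\overline{Yx_j^{l+1}}\Big)\Big]+\tilde O(M^{-1})\,q_g^+ .
$$

The middle term is always $\tilde O(M^{-1/2})q_g^+$. If $l=1$ and $g$ is good, it is $\tilde O(M^{-1})q_g^+$. Indeed, by (A4) both averages are then $\tilde O(M^{-1/2})$, except with probability $M^{-20}$.

Apply this identity for $j=3,\dots,p$ in turn. For every $g$, each of

$$
\mathbb E[\phi''b_\mu^2]-q_g'',\qquad \mathbb E[\phi''b_\mu b_\nu],\qquad \mathbb E[\phi'b_\mu]
$$

is $\tilde O(M^{-1/2})q_g^+$. For good $g$ we get the finer estimate $\mathbb E[\phi'b_\mu]=s\,q_g'/\sqrt M+\tilde O(M^{-1})q_g^+$.

Substitute these in (12). For every $g$,

$$
|q_{g'}-q_g|\le\tilde O(M^{-1})\,q_g^+ . \tag{13}
$$

For good $g$, with $D_l=(x_{1\mu}^l-x_{1\nu}^l)(x_{2\mu}^l-x_{2\nu}^l)$,

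$$
q_{g'}-q_g=\frac1M\Big[\lambda sD_1\,q_g'-\frac{\lambda^2}2D_2\,q_g''\Big]+\tilde O(M^{-3/2})\,q_g^+ . \tag{14}
$$

### B.3 Evaluation of the variance

By (13), a transposition changes $\log q_g^+$ by $\tilde O(1/M)$. Fix $y\in\mathcal Y$. By (A4) and Jensen's inequality, $q_g^+\le(1+o(1))\bar q$ outside a fraction $M^{-20}$ of the labels. Exceptional labels contribute negligibly, because $\bar q\ge M^{-3}$ on $\mathcal Y$.

By (A3) and (14), the left side of (11) is therefore at most

$$
\frac{1+o(1)}{4M}\,\mathbb E\Big[\mathbf 1_{\{g\text{ good}\}}\int\frac{\big(\lambda sD_1q_g'-\frac12\lambda^2D_2q_g''\big)^2}{q_g}\,dy\Big]+o(1/M).
$$

Along any sequence of good vectors and labels, (A4) and (A5) show that $T$ converges in law to $\mathcal N(0,1)$. So $q_g$ and its derivatives converge pointwise to the $\mathcal N(0,1+\lambda^2)$ density and its derivatives.

By Cauchy–Schwarz, $(q_g^{(m)})^2/q_g\le\mathbb E\big[((\phi^{(m)})^2/\phi)(y-\lambda T)\big]$. This majorant has constant integral, and it converges pointwise to a function with the same integral. Generalized dominated convergence gives

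$$
\int\frac{(q_g')^2}{q_g}\to\frac1{1+\lambda^2},\qquad
\int\frac{(q_g'')^2}{q_g}\to\frac2{(1+\lambda^2)^2},\qquad
\int\frac{q_g'q_g''}{q_g}\to0 .
$$

Finally, $\mathbb ED_1^2\to4$ and $\mathbb ED_2^2\to4\sigma^4$. This proves (11), and with it Lemma 2. ∎

## C Analysis of the path sum

We prove Lemma 3. Put $\Lambda=r(p-1)c_1\ge1$.

By (W1), $\|\bar A\|_{\rm op}\le1+O(N^{-1/3})$ and the rows of $\bar A$ have norm $O(N^{-1/2})$. Hence, for $1\le m\le2\ell$, the entries of $\bar A^m$ are $O(1/N)$ and those of $\bar A^mv_\mu-v_\mu$ are $o(N^{-1/2})$. In particular the entries of $\bar A^mv_\mu$ are at most $CN^{-1/2}$, with $C$ independent of $M$.

By (A1), $\mathbb EW=\bar A^\ell$, so $\mathbb E\,v_\mu^\top Wv_\nu\to\delta_{\mu\nu}$.

### C.1 Expansion of the second moment

The three second moments have the form $\mathbb E\operatorname{Tr}(Z_0WZ_1W^\top)$, where each $Z$ is $I$ or some $v_\mu v_\mu^\top$. By (A1), this is a sum over partial matchings between two sequences of $\ell$ measurements. Matched measurements are identified, and unmatched ones are replaced by $\bar A$. The empty matching gives the same trace with $\bar A^\ell$ in place of $W$.

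A *pattern* is a matching of size $k\ge1$, together with an entry and an exit slot for each matched measurement in each sequence. Around the trace these slots are joined by $2k$ *links*. A link is an entry of $P$ or of $\bar A^m$, except for the two *end links*, which are entries of $\bar A^mZ\bar A^{m'}$. Here $\bar A^0$ means $P$.

Call a link *hard* if its matrix is $P$, and *soft* otherwise. Multiply every link by $N$. A soft link is then at most $C_M$ in modulus, and a hard link at most $N\mathbf 1_{\{i=j\}}+1$. The value of a pattern is

$$
n_1^{-k}\,(p(p-1))^{-2k}\;\mathbb E\Big[\prod_{\rm matched}h_{ab}h_{a'b'}\prod\text{links}\Big].
$$

**Runs.** A *double link* is a pair of hard links, neither an end link, that join the same two slots. Double links join the matched measurements into $b$ maximal *runs*, so there are $k-b$ double links.

A double link is at most $N^2\mathbf 1_{\{i=j\}}+1$. As a kernel for the uniform measure on $[N]$, this has norm at most $N+1$. An interior measurement of a run contributes the kernel $K$, of norm at most $\Lambda$. Bound the first and last measurement of each run by (W3). The runs together then contribute at most $(C_M\log^CN)^b\Lambda^kN^{k-b}$.

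**Cycles.** The other $2b$ links use none of the slots just averaged. A slot carries at most one link from each sequence, so these links form disjoint paths and cycles. Their product has average at most $C_M^bN^\Omega$, where $\Omega$ is the number of cycles made only of hard links.

A cycle without an end link alternates between the two sequences. If it is hard, it has at least four links, since two would form a double link.

**Counting.** A run is located by its length, its two starting positions and its direction. The slots used by the second sequence are determined by those of the first, except at the ends of runs. So there are at most $(C\ell^3)^b(p(p-1))^k$ patterns with given $k$ and $b$. The patterns with given $(k,b,\Omega)$ have total absolute value at most

$$
r^k\,(C_M\log^CN)^b\,N^{\Omega-b}. \tag{15}
$$

### C.2 The three cases

**Neither $Z$ equals $I$.** Both end links are soft, so $\Omega\le b/2$. The sum of (15) is $o(1)$, which proves the first claim.

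**Exactly one $Z$ equals $I$.** Now $\Omega\le1+(2b-2)/4$, so only patterns with $b=\Omega=1$ can survive. In such a pattern the hard end link is a loop: both sequences begin with the same run, entered at the same slot.

Bound this loop by $N$ and the other end link by $C$. In the last measurement of the run use $|h_{ab}h_{ab'}|\le(h_{ab}^2+h_{ab'}^2)/2$. Every measurement then contributes the kernel $K$, and (W3) is not needed.

For each $k$ there are at most $p\,(p(p-1))^k$ such patterns. Their total is at most $C\sum_kr^k$, with $C$ independent of $M$. This proves the second claim.

**Both $Z$ equal $I$.** Now $\Omega\le2+(2b-2)/4$, so patterns with $b\ge4$ contribute $o(1)$. So do patterns with $k=\ell$, because $r^\ell\le N^{-2}$.

If $k<\ell$, at least one of the $2b$ links is soft. For $b=1,2,3$ this gives $\Omega\le1,2,2$ respectively. Thus $\Omega\le b$, and the third claim follows.

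### C.3 Computational cost

Color the measurements independently with $\ell$ colors. Restrict the sum defining $W$ to sequences that use every color, and multiply by $\ell^\ell/\ell!\le e^\ell$. The result is symmetric, annihilates $\mathbf 1$, and is an unbiased estimate of $W$. Dynamic programming over sets of colors computes it in expected time $C_M2^\ell N^C$.

In its second moment, each pattern is multiplied by a number in $[0,e^\ell]$. We bounded all patterns in absolute value, so its mean squared Frobenius norm is at most $e^\ell C_M\log^CN$.

The average over $\lceil Ne^\ell\rceil$ colorings therefore differs from $W$ by $o(1)$ in mean squared Frobenius norm, and it inherits the three properties. Since $\ell\le C\log N$, the total cost is $C_MN^C$. ∎
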